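# How Many Predictors Can Be Screened before the AIC, $C_p$ and KOO Methods Lose Consistency in High-Dimensional Multivariate Linear Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of the AIC, Mallows's $C_p$ and the kick-one-out (KOO) methods in high-dimensional multivariate regression requires fewer predictors than observations. For a larger pool of predictors, the usual advice is to screen it first. We ask how large the pool may be when screening and selection use the same data. Suppose there are $n$ observations and $p\sim cn$ responses, and $k\sim\alpha n$ of $K$ candidates are retained. For normal errors and independent normal spurious predictors, the three methods have three different scales. The AIC remains strongly consistent after any screening that retains the true model, up to $K=\exp(\gamma_*n)$. The exponent $\gamma_*$ is explicit and cannot be improved. After marginal screening, $C_p$ has a sharp threshold at $K=\exp(\lambda_*\sqrt n)$, with $\lambda_*$ also explicit. For the KOO statistics we find the exact limits after marginal screening. They show that true predictors can be lost when $K$ is only a constant multiple of $n$.

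## 1. Introduction

Consider the multivariate linear regression model
$$
Y=X\Theta+E\Sigma^{1/2},
$$
where $Y:n\times p$ contains the responses, $X=(x_1,\dots,x_K):n\times K$ the candidate predictors, $\Theta:K\times p$ the coefficients and $E:n\times p$ the errors. The true model $\mathbf j_*$ is the set of nonzero rows of $\Theta$. The other predictors are called spurious.

For $\mathbf j\subset\{1,\dots,K\}$ of cardinality $k_{\mathbf j}$, let $P_{\mathbf j}$ be the orthogonal projection onto the span of $X_{\mathbf j}=(x_j,j\in\mathbf j)$. Put $Q_{\mathbf j}=\mathbf I-P_{\mathbf j}$ and $n\widehat\Sigma_{\mathbf j}=Y'Q_{\mathbf j}Y$. Given a full model $S$ with $k$ predictors, the AIC and $C_p$ minimize, over $\mathbf j\subset S$,
$$
A_{\mathbf j}=n\log|\widehat\Sigma_{\mathbf j}|+2pk_{\mathbf j}
\qquad\text{and}\qquad
C_{\mathbf j}=(n-k)\operatorname{tr}(\widehat\Sigma_S^{-1}\widehat\Sigma_{\mathbf j})+2pk_{\mathbf j}.
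$$
The KOO methods (Nishii, Bai and Krishnaiah, 1988) retain those $j\in S$ for which
$$
T_j=|\widehat\Sigma_{S\setminus j}|/|\widehat\Sigma_S|
$$
exceeds a threshold. A method is strongly consistent if, almost surely, it selects $\mathbf j_*$ for all large $n$.

For fixed $k$ and $p/n\to c$, Fujikoshi, Sakurai and Yanagihara (2014) and Yanagihara, Wakaki and Fujikoshi (2015) showed that the AIC can be consistent. Bai, Fujikoshi and Hu (2018) also let $k/n\to\alpha<1-c$. Subject to signal conditions, their consistency region for the AIC is $\phi(\alpha)>0$, where
$$
\phi(x)=2cx+\log\frac{(1-c)^{1-c}(1-x)^{1-x}}{(1-c-x)^{1-c-x}},\qquad 0\le x\le1-c. \tag{1.1}
$$
Their region for $C_p$ is $\alpha+2c<1$, and their general KOO methods need no further restriction on $(\alpha,c)$. Bai, Choi, Fujikoshi and Hu (2022, 2023) developed this theory further.

In these results the full model does not depend on the errors. For $K>n$, both Bai et al. (2018, Section 2) and Bai et al. (2023, Remark 2.6) recommend obtaining it by screening. A screened model does depend on the errors, and to our knowledge the effect of this on the theory has not been examined.

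The closest work concerns a single response. Fan and Lv (2008) introduced sure independence screening. Fan, Guo and Hao (2012) showed that spurious correlation makes the residual variance of a screened model too small, and Lee and Taylor (2014) constructed valid inference after marginal screening. Fan, Shao and Zhou (2018) obtained the distribution of the largest spurious multiple correlation of $m$ out of $K$ independent predictors when $m\log(Kn)=o(n^{1/7})$. We need the analogous extreme of Wilks' statistic when $m$, $p$ and $\log K$ are all of order $n$.

The paper makes three contributions.

- First, in Section 3.1, we find the exact exponential number of candidates that the unmodified AIC tolerates. No multiplicity term such as that of Chen and Chen (2008) is added. The exponent is positive precisely when $\phi(\alpha)>0$, so the known consistency region is the zero-exponent section of a larger phase diagram.
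- Second, in Section 3.2, we show that $C_p$ starts to overfit after marginal screening when $\log K$ reaches an explicit multiple of $\sqrt n$.
- Third, in Section 3.3, we compute the limits of the KOO statistics after marginal screening. The spurious statistics keep their usual limit, while the true ones shrink.

Section 2 gives the assumptions and Section 3 the results. Section 4 works out two examples. Sections 5 and 6 contain the proofs, and Section 7 discusses the scope of the results.

## 2. Notation and Assumptions

The subscript $*$ stands for $\mathbf j_*$, and $d=k-k_*$. We write "eventually" for "almost surely for all large $n$". Limits and orders of random quantities hold almost surely.

- **(A1)** The set $\mathbf j_*$ is fixed, and $X_*$ is nonrandom and of full column rank. Moreover, $K\ge k$, $p/n\to c\in(0,1)$ and $k/n\to\alpha\in(0,1-c)$.
- **(A2)** The entries of $E$ are independent $N(0,1)$, and $\Sigma$ is positive definite.
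- **(A3)** The spurious predictors are independent $N(0,\mathbf I_n)$ vectors, independent of $E$.

Define the noncentrality matrices
$$
\Phi_{\mathbf j}=n^{-1}\Sigma^{-1/2}\Theta_*'X_*'Q_{\mathbf j}X_*\Theta_*\Sigma^{-1/2}.
$$

- **(A4)** For each $\mathbf j\subsetneq\mathbf j_*$, $|\mathbf I+\Phi_{\mathbf j}|\to\tau_{\mathbf j}$ and $\operatorname{tr}\Phi_{\mathbf j}\to\kappa_{\mathbf j}\in(0,\infty)$.

The results on the AIC allow any screening rule. For $C_p$ and the KOO methods we consider *marginal screening*. Let $f=f(Y)$ be a unit vector in the column space of $Y$. For example, it may be proportional to one response, to the average of the responses, or to their first principal component. The screened model $S$ consists of the $k$ predictors with the largest $|x_j'f|$.

- **(A5)** $S$ is obtained by marginal screening and $\log K=o(n)$. For each $\mathbf j\subset\mathbf j_*$, $\|Q_{\mathbf j}f\|^2$ tends to a constant $\sigma_{\mathbf j}^2>0$. For each $i\in\mathbf j_*$, $\liminf n^{-1}(x_i'f)^2>0$.

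Under (A5), every true predictor eventually outranks every spurious one (Lemma 5.3). The failures described below therefore occur even though the screening itself succeeds.

## 3. Main results

### 3.1. The AIC after arbitrary screening

With $\phi$ as in (1.1), let
$$
\gamma_*=\gamma_*(\alpha,c)=\frac1{2\alpha}\max_{0\le s\le1-\alpha-c}\left\{\int_s^{s+\alpha}\phi(x)\,dx-\int_0^\alpha\phi(x)\,dx\right\}.
$$
We show in Section 5.1 that $\gamma_*>0$ if and only if $\phi(\alpha)>0$. In that case the maximizer is the unique solution of $\phi(s+\alpha)=\phi(s)$.

**Theorem 3.1.** *Suppose that (A1)–(A4) hold.*

1. *Let $\limsup n^{-1}\log K<\gamma_*$, and let $\log\tau_{\mathbf j}>(k_*-k_{\mathbf j})\{2c+\log(1-c)\}$ for all $\mathbf j\subsetneq\mathbf j_*$. Then eventually $\mathbf j_*$ is the unique minimizer of $A_{\mathbf j}$ among all subsets of $\{1,\dots,K\}$ of size at most $k$. In particular, the AIC is strongly consistent after every screening rule that eventually retains $\mathbf j_*$.*
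2. *If $\liminf n^{-1}\log K>\gamma_*$, then eventually there is a set $S\supset\mathbf j_*$ of size $k$ with $A_S<A_{\mathbf j_*}$.*

The signal condition in part 1 is the one needed to compare $\mathbf j_*$ with its own subsets. Thus an exponentially large pool requires no additional signal. The same exponent applies to arbitrarily correlated predictors.

**Theorem 3.2.** *Suppose that (A1) and (A2) hold, $X$ is any nonrandom matrix, and $\gamma=\limsup n^{-1}\log K<\gamma_*$. Then eventually $A_{\mathbf j}>A_{\mathbf j_*}$ for all $\mathbf j\supsetneq\mathbf j_*$ with $k_{\mathbf j}\le k$.*

*Moreover, there are constants $m_0$ and $\kappa_0$, depending only on $(\alpha,c,\gamma,k_*)$, with the following property. If $\|\Phi_{\mathbf j}\|\ge\kappa_0$ whenever $\mathbf j\not\supset\mathbf j_*$ and $|\mathbf j\setminus\mathbf j_*|\le m_0$, then the conclusion of Theorem 3.1(1) holds.*

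Both theorems are proved in Section 5. By Theorem 3.1(2) and Fubini's theorem, $\gamma_*$ cannot be increased in Theorem 3.2.

**Remark 3.3.** Where it is positive, $\gamma_*(\alpha,c)$ is strictly decreasing in $\alpha$. Suppose the signal condition holds and $\gamma_*(\alpha,c)<\lim n^{-1}\log K<\gamma_*(\alpha',c)$ for some $\alpha'<\alpha$. Then $\mathbf j_*$ beats every other model with at most $\alpha'n$ predictors, but loses to a larger one. The threshold therefore cannot be found by adding one spurious predictor at a time to $\mathbf j_*$.

**Remark 3.4.** In the theorems that assume (A3), normality of the errors is used only for Lemma 5.1 and for the full rank of $(X_*,Y)$. In Theorem 3.2, however, it cannot be replaced by a moment condition. Take $\Sigma=\mathbf I$ and errors equal to $\pm1$. Split the rows into $\lceil n/L\rceil$ blocks of length at most $L$, where $L>1/\alpha$ is fixed, and let the pool contain every sign vector supported on one block. Then $K=O(n)$, yet the first column of $E$ is a sum of $\lceil n/L\rceil$ candidates. Hence $|\widehat\Sigma_{\mathbf j}|=0$ for some $\mathbf j\supset\mathbf j_*$ with $k_{\mathbf j}\le k$.

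### 3.2. $C_p$ after marginal screening

For $\alpha+2c<1$, let
$$
\vartheta_C=\frac{c(1-\alpha-2c)}{1-\alpha},\qquad
\lambda_*=\frac1{2\sigma_*^2}\sqrt{\frac{\vartheta_C}{\alpha}}.
$$

**Theorem 3.5.** *Suppose that (A1)–(A5) hold, $\alpha+2c<1$, and $n^{-1/2}\log K\to\lambda\in[0,\infty]$.*

1. *If $\lambda<\lambda_*$ and $\kappa_{\mathbf j}>(k_*-k_{\mathbf j})\vartheta_C$ for all $\mathbf j\subsetneq\mathbf j_*$, then $C_p$, minimized over all subsets of $S$, is strongly consistent.*
2. *If $\lambda>\lambda_*$, then eventually $C_{\mathbf j_*\cup\{j\}}<C_{\mathbf j_*}$ for every $j\in S\setminus\mathbf j_*$.*

The proof is given in Section 5. The mechanism is the variance underestimation of Fan, Guo and Hao (2012), acting in one direction of $\widehat\Sigma_S$. Screening reduces the variance in that direction by a factor of order $\log K$. It also inflates each spurious predictor's contribution in that direction by a factor of the same order. The product competes with the penalty $2p$.

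### 3.3. KOO methods after marginal screening

Consider the rule that retains $j$ when $T_j>t_n$, where
$$
t_n\to\frac{1-\alpha+\vartheta}{1-\alpha-c}. \tag{3.1}
$$
Since $\operatorname{tr}(\widehat\Sigma_S^{-1}\widehat\Sigma_{S\setminus j})=p+T_j-1$, both general KOO methods of Bai et al. (2018) have this form. So do the KOO methods based on $C_p$ and on the AIC, with $\vartheta=\vartheta_C$ and $\vartheta=\vartheta_A:=(1-\alpha-c)e^{2c}-(1-\alpha)$, respectively.

For $\rho\ge1$, let $v(\rho)=\mathbb E(Z^2\mid |Z|>z)$, where $Z\sim N(0,1)$ and $\mathbb P(|Z|>z)=1/\rho$. Then $v(1)=1$ and $v(\rho)\sim2\log\rho$ as $\rho\to\infty$. The intensity of the screening is measured by
$$
\nu=\lim\frac kn\{v(K/k)-1\}\in[0,\infty]. \tag{3.2}
$$
For $i\in\mathbf j_*$, define the effective signal
$$
\kappa_i(\nu)=(1+\kappa_{\mathbf j_*\setminus i})\,\frac{1+\nu\sigma_*^2}{1+\nu\sigma^2_{\mathbf j_*\setminus i}}-1,
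$$
with the limiting value at $\nu=\infty$.

**Theorem 3.6.** *Suppose that (A1)–(A5) and (3.2) hold, where $\alpha=0$ is also allowed if $k\to\infty$. Then*
$$
\max_{j\in S\setminus\mathbf j_*}\left|T_j-\frac{1-\alpha}{1-\alpha-c}\right|\to0,
\qquad
T_i\to\frac{(1-\alpha)\{1+\kappa_i(\nu)\}}{1-\alpha-c}\quad(i\in\mathbf j_*).
$$
*Consequently, rule (3.1) with $\vartheta>0$ is strongly consistent if $(1-\alpha)\kappa_i(\nu)>\vartheta$ for all $i\in\mathbf j_*$. It eventually omits every true predictor for which the reverse strict inequality holds.*

The proof is given in Section 5.

**Remark 3.7.** For $K=k$ we have $\nu=0$ and recover the known limits. For $\alpha>0$, any ratio $K/k\to\rho>1$ gives $\nu>0$. The smaller screening size $k\sim n/\log n$ suggested by Fan and Lv (2008) does not remove the effect: with $K=n^{1+a}$ it gives $\nu=2a$.

## 4. Examples

Let $\mathbf j_*=\{1\}$ and $\|x_1\|^2=n$. Write $\theta'$ for the nonzero row of $\Theta$, and let $\theta'\Sigma^{-1}\theta=\kappa$.

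**Screening on the average response.** Suppose all entries of $\theta$ are equal, $\Sigma$ is an equicorrelation matrix, and $f\propto Y\mathbf 1$. Then $f\propto Y\Sigma^{-1}\theta\sim N(\kappa x_1,\kappa\mathbf I_n)$. Hence $\sigma_*^2=1/(1+\kappa)$ and
$$
\kappa_1(\nu)=\frac{\kappa}{1+\nu}.
$$
For any fixed $\kappa$ and $\vartheta>0$, rule (3.1) therefore selects the empty model once $K/n$ exceeds a constant.

For $\alpha=0.1$, $c=0.2$ and $\kappa=0.3$, all four methods below are strongly consistent when $K=k$. Evaluating the formulas of Section 3 gives the following asymptotic thresholds.

| Method | Screening | Critical $K$ (approximately) |
|---|---|---|
| KOO based on the AIC | marginal | $20n$ |
| KOO based on $C_p$ | marginal | $400n$ |
| $C_p$ | marginal | $\exp(0.685\sqrt n)$ |
| AIC | least favorable | $\exp(0.0164n)$ |

The proof of Theorem 3.6 also gives $\lim\operatorname{tr}\Phi_{S\setminus1}\ge(1-\alpha)\kappa/(1+\kappa)\approx0.208$, whereas $\vartheta_A\approx0.144$. So the screened design satisfies the fixed-design signal condition of Bai et al. (2018) for every $\nu$. The failure comes from the dependence between $S$ and the errors.

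**Screening on the first principal component.** Let $\Sigma=\mathbf I$ and $\kappa>\sqrt c$, and let $f$ be the leading left singular vector of $Y$. By Benaych-Georges and Nadakuditi (2012, Section 3.1), $\sigma_*^2=(c+\kappa)/\{\kappa(1+\kappa)\}$. Hence
$$
\kappa_1(\nu)=\frac{\kappa+\nu c/\kappa}{1+\nu},\qquad \kappa_1(\infty)=\frac c\kappa .
$$
When $K/n\to\infty$ and $\log K=o(n)$, a stronger predictor thus has a smaller KOO statistic. Rule (3.1) omits it whenever $\kappa>c(1-\alpha)/\vartheta$.

## 5. Proofs of Theorems 3.1, 3.2, 3.5 and 3.6

### 5.1. Preliminaries

We use three standard facts. For the first two see Davidson and Szarek (2001), and for the third see Muirhead (1982, Theorem 3.2.12).

- **(G1)** A 1-Lipschitz function of a standard normal vector has variance at most 1. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. In particular, a chi-square variable with $r$ degrees of freedom and noncentrality $\mu$ satisfies $\{\chi^2_r(\mu)\}^{1/2}=(r+\mu)^{1/2}+O(\sqrt{\log n})$, simultaneously for polynomially many such variables.
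- **(G2)** Let $F$ be an $N\times m$ standard normal matrix with $N\ge m$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt m+t$ of $\sqrt N$.
- **(G3)** For such $F$ and an independent vector $u\ne0$, $\|u\|^2/\{u'(F'F)^{-1}u\}\sim\chi^2_{N-m+1}$.

All exceptional probabilities below are summable in $n$, and we apply the Borel–Cantelli lemma without comment.

Let $Q_{\mathbf j,Y}$ project onto the orthogonal complement of the span of $(X_{\mathbf j},Y)$. Expanding the Gram determinant of $(Q_{\mathbf j}Y,Q_{\mathbf j}x_i)$ in the two possible orders gives
$$
\frac{|\widehat\Sigma_{\mathbf j\cup\{i\}}|}{|\widehat\Sigma_{\mathbf j}|}=\frac{\|Q_{\mathbf j,Y}x_i\|^2}{\|Q_{\mathbf j}x_i\|^2}. \tag{5.1}
$$

Put
$$
H(u,s)=\tfrac12\{\phi(u+s)-\phi(u)\},\qquad \bar H(s)=\frac1\alpha\int_0^\alpha H(u,s)\,du,
$$
so that $\gamma_*=\max\bar H$. The function $\phi''(x)=-c/\{(1-x)(1-c-x)\}$ is negative and decreasing. Hence $H(u,s)$ decreases in $u$, strictly if $s>0$, and $\bar H'(s)=\{\phi(s+\alpha)-\phi(s)\}/(2\alpha)$ is strictly decreasing. Since $\log x<x-1$ on $(0,1)$,
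$$
\phi(1-c)=2c(1-c)+(1-c)\log(1-c)+c\log c<0=\phi(0).
$$
Concavity now gives $\bar H'(1-\alpha-c)<0$. Thus the maximizer $s_*$ of $\bar H$ is unique and satisfies $s_*<1-\alpha-c$ and $s_*\bar H'(s_*)=0$. Finally, $\bar H(0)=0$ and $\bar H'(0)=\phi(\alpha)/(2\alpha)$, so $\gamma_*>0$ exactly when $\phi(\alpha)>0$.

The following lemmas assume (A1)–(A4) and are proved in Section 6.

**Lemma 5.1.** *The matrix $P_*Y(Y'Q_*Y)^{-1/2}$ has bounded norm. For $\mathbf j\subsetneq\mathbf j_*$ and $q=k_*-k_{\mathbf j}$,*
$$
\frac{|\widehat\Sigma_{\mathbf j}|}{|\widehat\Sigma_*|}\to\frac{\tau_{\mathbf j}}{(1-c)^q},\qquad
\operatorname{tr}(\widehat\Sigma_*^{-1}\widehat\Sigma_{\mathbf j})-p\to\frac{\kappa_{\mathbf j}+qc}{1-c}.
$$

**Lemma 5.2.** *Fix $\mathbf j\subset\mathbf j_*$. For a set $I$ of $m\le k$ spurious indices, put $V_I=(A_{\mathbf j\cup I}-A_{\mathbf j})/n$. If $I'\subset I$, then $V_I-V_{I'}$ is independent of $(Y,(x_j)_{j\notin I\setminus I'})$. For fixed $s\in[0,1-\alpha-c)$, uniformly in $m$,*
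$$
\log\mathbb E\,e^{-snV_I/2}=-n\sum_{t=0}^{m-1}H(t/n,s)+o(mn). \tag{5.2}
$$

The remaining lemmas also assume (A5). For spurious $j$, write $x_j=b_jf+z_j$ with $b_j=x_j'f$. Let $J$ index the $d$ largest $|b_j|$, and put $b=(b_j)_{j\in J}$. Conditionally on $Y$ and all the $b_j$, the vectors $z_j$, $j\in J$, are independent and standard normal in $f^\perp$. We work under this conditioning whenever we use the $z_j$.

**Lemma 5.3.** *Eventually $\max_jb_j^2\le2\log K+4\log n$ and $S=\mathbf j_*\cup J$. Moreover,*
$$
\|b\|=(1+o(1))\{k\,v(K/k)\}^{1/2}+O(\sqrt{\log n}).
$$
*If $\alpha>0$ and $n^{-1/2}\log K\to\lambda\in[0,\infty]$, then $b_j^2/\sqrt n\to2\lambda$ uniformly in $j\in J$.*

**Lemma 5.4.** *Let $n^{-1/2}\log K\to\lambda\in[0,\infty]$. For $I\subset J$, put*
$$
\Delta_I=\operatorname{tr}\{\widehat\Sigma_S^{-1}(\widehat\Sigma_*-\widehat\Sigma_{\mathbf j_*\cup I})\},\qquad
\Delta(\lambda)=\frac{c+4\alpha\sigma_*^4\lambda^2}{1-\alpha-c}.
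$$

(a) *$\Delta_{\{j\}}\to\Delta(\lambda)$ uniformly in $j\in J$.*

(b) *If $\lambda<\infty$, then $\max_{\emptyset\ne I\subset J}\Delta_I/|I|\to\Delta(\lambda)$.*

(c) *If $\lambda<\infty$, $\mathbf j\subsetneq\mathbf j_*$, $q=k_*-k_{\mathbf j}$ and $m_0$ is fixed, then*
$$
\liminf\min_{I\subset J,\,|I|\le m_0}\operatorname{tr}\{\widehat\Sigma_S^{-1}(\widehat\Sigma_{\mathbf j\cup I}-\widehat\Sigma_{\mathbf j_*\cup I})\}\ge\frac{\kappa_{\mathbf j}+qc}{1-\alpha-c}.
$$

**Lemma 5.5.** *Assume (3.2) and put $\xi=\nu/(1+\nu)\in[0,1]$. For nonrandom unit vectors $a$,*
$$
\|Q_Ja\|^2=(1-\alpha)\{1-\xi(a'f)^2\}+o(1).
$$

Lemmas 5.1, 5.3 and 5.5 also hold when $\alpha=0$ and $k\to\infty$.

### 5.2. Proof of Theorem 3.1

*Part 1.* Since $H$ decreases in $u$, the average of $H(t/n,s_*)$ over $t<m$ is at least its average over $t<k$, which tends to $\gamma_*$. By (5.2) and Markov's inequality,
$$
\mathbb P(V_I\le\delta m)\le\exp[-mn\{\gamma_*-s_*\delta/2-o(1)\}].
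$$
There are at most $K^m$ sets $I$ of size $m$. For sufficiently small $\delta>0$, the sum of these bounds over all nonempty $I$ is exponentially small. Hence eventually
$$
A_{\mathbf j\cup I}-A_{\mathbf j}\ge\delta n|I|\quad\text{for all }\mathbf j\subset\mathbf j_*\text{ and all spurious }I\text{ with }|I|\le k. \tag{5.3}
$$
For $\mathbf j\subsetneq\mathbf j_*$, Lemma 5.1 gives
$$
(A_{\mathbf j}-A_*)/n\to\log\tau_{\mathbf j}-(k_*-k_{\mathbf j})\{2c+\log(1-c)\}>0.
$$
Together with (5.3), this proves part 1.

*Part 2.* We use a truncated second moment argument, a device familiar from the generalized random energy model of Derrida (1985). Take $\mathbf j=\mathbf j_*$ in Lemma 5.2, and choose $\gamma'$ with $\gamma_*<\gamma'<\liminf n^{-1}\log K$. Define
$$
h(u,s)=H(u,s)-s\,\partial_sH(u,s)=\frac12\int_0^s\{\phi'(u+x)-\phi'(u+s)\}\,dx.
$$
Because $\phi''$ decreases, $h$ increases in $u$. Its average over $u\in[0,\alpha]$ is $\bar H(s)-s\bar H'(s)$, which equals $\gamma_*$ at $s=s_*$. We can therefore fix $s\in(s_*,1-\alpha-c)$ and $\eta>0$ such that, for large $n$,
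$$
\frac1r\sum_{t<r}h(t/n,s)\le\gamma'-2\eta\qquad(1\le r\le d). \tag{5.4}
$$

Let $L_I=e^{-snV_I/2}/\mathbb E\,e^{-snV_I/2}$. For $|I|=d$, let $\mathbb P_I$ be the probability measure with density $L_I$, and define
$$
\mathcal G_I=\{V_I<0\}\cap\{L_{I'}\le e^{n\gamma'|I'|}\text{ for all }I'\subset I\}.
$$
By Lemma 5.2, for any set $\tilde I$ of at most $d$ spurious indices and any spurious set $I'$,
$$
\mathbb E(L_{\tilde I}\mid Y,X_{I'})=L_{\tilde I\cap I'}. \tag{5.5}
$$

We first show that $\mathbb P_I(\mathcal G_I^c)$ is exponentially small. Let $I'\subset I$ have size $r\ge1$. By (5.5), (5.2) and (5.4), for a small fixed $\varepsilon>0$ and large $n$,
$$
\begin{aligned}
\log\mathbb E_IL_{I'}^{\varepsilon}=\log\mathbb EL_{I'}^{1+\varepsilon}
&=n\sum_{t<r}\{(1+\varepsilon)H(t/n,s)-H(t/n,(1+\varepsilon)s)\}+o(rn)\\
&=n\sum_{t<r}\{\varepsilon h(t/n,s)+O(\varepsilon^2)\}+o(rn)\le\varepsilon rn(\gamma'-\eta).
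\end{aligned}
$$
Thus $\mathbb P_I(L_{I'}>e^{n\gamma'r})\le e^{-\varepsilon\eta rn}$, and $I$ has at most $n^r$ subsets of size $r$. Also,
$$
\mathbb P_I(V_I\ge0)\le\mathbb E_Ie^{(s-s_*)nV_I/2}=\exp[nd\{\bar H(s)-\bar H(s_*)+o(1)\}],
$$
where $\bar H(s)<\bar H(s_*)$. Hence $\mathbb P_I(\mathcal G_I)\ge1-e^{-\delta n}$ for some $\delta>0$.

Let $\mathcal Z$ be the average of $L_I\mathbf 1_{\mathcal G_I}$ over all spurious sets of size $d$. Then $\mathbb E\mathcal Z\ge1-e^{-\delta n}$. If $|I\cap\tilde I|=r$, (5.5) gives
$$
\mathbb E(L_I\mathbf 1_{\mathcal G_I}L_{\tilde I})=\mathbb E(L_I\mathbf 1_{\mathcal G_I}L_{I\cap\tilde I})\le e^{n\gamma'r}.
$$
The proportion of pairs with overlap $r$ is at most $\binom dr\{d/(K-k_*)\}^r$. After decreasing $\delta$ if necessary,
$$
\mathbb E\mathcal Z^2\le\left(1+\frac{d\,e^{n\gamma'}}{K-k_*}\right)^d\le1+e^{-\delta n}.
$$
Therefore $\mathbb P(\mathcal Z=0)\le1-(\mathbb E\mathcal Z)^2/\mathbb E\mathcal Z^2$ is summable. When $\mathcal Z>0$, some $I$ of size $d$ has $V_I<0$, and we take $S=\mathbf j_*\cup I$. $\square$

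### 5.3. Proof of Theorem 3.2

Suppose $X_{\mathbf j_*\cup I}$ has full rank, where $I$ consists of $m$ spurious indices. Then $|\widehat\Sigma_{\mathbf j_*\cup I}|/|\widehat\Sigma_*|$ has Wilks' distribution. This is the law of a product of independent $\mathrm{Beta}((n-k_*-t-p)/2,p/2)$ variables, $0\le t<m$ (Anderson, 2003, Section 8.4). It is the same law as in the proof of Lemma 5.2, so (5.2) and (5.3) hold for $\mathbf j=\mathbf j_*$ and such $I$. A linearly redundant predictor only adds $2p$ to the AIC. Taking $\delta<2c$, we obtain (5.3) for $\mathbf j=\mathbf j_*$ and all $I$, which proves the first assertion.

Now let $\mathbf j\not\supset\mathbf j_*$ and $\mathbf j_+=\mathbf j\cup\mathbf j_*$. We have
$$
A_{\mathbf j}-A_{\mathbf j_+}\ge n\log(|\widehat\Sigma_{\mathbf j}|/|\widehat\Sigma_{\mathbf j_+}|)-2k_*n,
$$
and the logarithm is nonnegative. Hence (5.3) excludes $\mathbf j$ if $|\mathbf j\setminus\mathbf j_*|>m_0:=2k_*/\delta$.

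At most $2^{k_*}(K+1)^{m_0}=e^{O(n)}$ models remain. For each of them, choose a unit vector $a$ in the range of $Q_{\mathbf j}-Q_{\mathbf j_+}$ with $\|\Sigma^{-1/2}\Theta_*'X_*'a\|^2=n\|\Phi_{\mathbf j}\|$. By (G3), for some $r\le n$,
$$
|\widehat\Sigma_{\mathbf j}|/|\widehat\Sigma_{\mathbf j_+}|\ge1+a'Y(Y'Q_{\mathbf j_+}Y)^{-1}Y'a=1+\chi_p^2(n\|\Phi_{\mathbf j}\|)/\chi_r^2.
$$
By (G1), the numerator exceeds $n\kappa_0/4$ and the denominator is below $n\kappa_0e^{-2k_*}/4$, except with probability $e^{-nC(\kappa_0)}$. Here $C(\kappa_0)\to\infty$ as $\kappa_0\to\infty$. For large $\kappa_0$, a union bound shows that eventually $A_{\mathbf j}>A_{\mathbf j_+}\ge A_*$ for all remaining models. $\square$

### 5.4. Proof of Theorem 3.5

For $I\subset J$,
$$
C_{\mathbf j_*\cup I}-C_*=2p|I|-(n-k)\Delta_I.
$$
The quantity $(1-\alpha)\Delta(\lambda)-2c$ has the sign of $4\alpha\sigma_*^4\lambda^2-\vartheta_C$, which is the sign of $\lambda-\lambda_*$. Lemma 5.4(a) thus proves part 2.

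If $\lambda<\lambda_*$, Lemma 5.4(b) gives a $\delta>0$ such that eventually $C_{\mathbf j_*\cup I}-C_*\ge\delta n|I|$ for all $I\subset J$. Let $\mathbf j\subsetneq\mathbf j_*$ and $q=k_*-k_{\mathbf j}$. Since $C_{\mathbf j\cup I}-C_{\mathbf j_*\cup I}\ge-2pq$, only sets with $|I|\le2k_*/\delta$ need further attention. Uniformly over these, Lemma 5.4(c) gives
$$
\liminf\frac{C_{\mathbf j\cup I}-C_{\mathbf j_*\cup I}}n\ge\frac{(1-\alpha)(\kappa_{\mathbf j}+qc)}{1-\alpha-c}-2qc=\frac{(1-\alpha)(\kappa_{\mathbf j}-q\vartheta_C)}{1-\alpha-c}>0.
$$
This proves part 1. $\square$

### 5.5. Proof of Theorem 3.6

Let $j\in J$, and condition on the other screened predictors. Because $f$ lies in the column space of $Y$,
$$
\|Q_{S\setminus j,Y}x_j\|^2=\|Q_{S\setminus j,Y}z_j\|^2\sim\chi^2_{n-k+1-p}.
$$
Replacing $b_j$ by an independent $N(0,1)$ variable would make $\|Q_{S\setminus j}x_j\|^2$ a $\chi^2_{n-k+1}$ variable. By Lemma 5.3, this replacement changes $x_j$ by $o(\sqrt n)$ in norm, uniformly in $j$. The first limit now follows from (5.1) and (G1).

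Next let $i\in\mathbf j_*$, $\mathbf j=\mathbf j_*\setminus i$ and $u=Q_{\mathbf j}x_i/\|Q_{\mathbf j}x_i\|$. By (5.1),
$$
T_i=\|Q_{S\setminus i}u\|^2/\|Q_{S\setminus i,Y}u\|^2.
$$

For the denominator, the vectors $Q_{\mathbf j,Y}x_l$, $l\in J$, are independent and standard normal in the range of $Q_{\mathbf j,Y}$. Therefore
$$
\frac{\|Q_{S\setminus i,Y}u\|^2}{\|Q_{\mathbf j,Y}u\|^2}\sim\mathrm{Beta}\Big(\frac{n-k+1-p}2,\frac d2\Big),
$$
and this ratio tends to $(1-\alpha-c)/(1-c)$. Since $\Phi_{\mathbf j}$ has rank one, (5.1) and Lemma 5.1 give $\|Q_{\mathbf j,Y}u\|^2\to(1-c)/(1+\kappa_{\mathbf j})$. The denominator of $T_i$ thus tends to $(1-\alpha-c)/(1+\kappa_{\mathbf j})$.

For the numerator, let $U_*$ be an orthonormal basis of the span of $X_*$ whose last column is $u$. Lemma 5.5 and polarization give
$$
U_*'Q_JU_*=(1-\alpha)(\mathbf I-\xi U_*'ff'U_*)+o(1).
$$
The numerator is the determinant of this matrix divided by its leading principal minor of order $k_*-1$. Hence
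$$
\|Q_{S\setminus i}u\|^2\to(1-\alpha)\frac{1-\xi(1-\sigma_*^2)}{1-\xi(1-\sigma_{\mathbf j}^2)}=(1-\alpha)\frac{1+\nu\sigma_*^2}{1+\nu\sigma_{\mathbf j}^2}.
$$
This gives the limit of $T_i$, and the statements about rule (3.1) follow. It also gives the limit of $\operatorname{tr}\Phi_{S\setminus i}=\|Q_{S\setminus i}u\|^2\operatorname{tr}\Phi_{\mathbf j}$ used in Section 4. $\square$

## 6. Proofs of Lemmas 5.1–5.5

### 6.1. Proof of Lemma 5.1

Replacing $Y$ by $Y\Sigma^{-1/2}$, we may take $\Sigma=\mathbf I$. Let $a$ be a nonrandom unit vector in the span of $X_*$. Put $\mu=\|\Theta_*'X_*'a\|^2/n$, which is bounded by (A4). The vector $Y'a$ is independent of $Y'Q_*Y$, so (G3) and (G1) give
$$
a'Y(Y'Q_*Y)^{-1}Y'a=\frac{\chi_p^2(n\mu)}{\chi^2_{n-k_*-p+1}}=\frac{c+\mu}{1-c}+o(1).
$$
Let $B:n\times q$ be an orthonormal basis of the range of $Q_{\mathbf j}-Q_*$. By polarization,
$$
B'Y(Y'Q_*Y)^{-1}Y'B=\frac{c\mathbf I+\Psi}{1-c}+o(1),\qquad \Psi=n^{-1}B'X_*\Theta_*\Theta_*'X_*'B.
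$$
The matrices $\Psi$ and $\Phi_{\mathbf j}$ have the same nonzero eigenvalues, and $n\widehat\Sigma_{\mathbf j}=n\widehat\Sigma_*+Y'BB'Y$. Both limits follow. The choice $\mathbf j=\emptyset$ gives the norm bound. $\square$

### 6.2. Proof of Lemma 5.2

Add the elements of $I$ to $\mathbf j$ one at a time, starting with those of $I'$. By (5.1), after $t$ additions the next determinant ratio has the law
$$
B_t\sim\mathrm{Beta}(a_t,p/2),\qquad a_t=(n-k_{\mathbf j}-t-p)/2.
$$
This holds conditionally on $Y$, the predictors already added, and those outside $I$. Since $V_I=\sum_{t<m}(\log B_t+2p/n)$, the independence statement follows. Moreover,
$$
\mathbb EB_t^{-sn/2}=\frac{\Gamma(a_t-sn/2)\,\Gamma(a_t+p/2)}{\Gamma(a_t)\,\Gamma(a_t+p/2-sn/2)}.
$$
All four arguments are of order $n$, uniformly in $t<k$. Put $u=t/n$ and $g(x)=x\log x$. Stirling's formula gives
$$
\begin{aligned}
\frac2n\log\mathbb EB_t^{-sn/2}&=g(1-c-u-s)+g(1-u)-g(1-c-u)-g(1-u-s)+o(1)\\
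&=2cs-2H(u,s)+o(1).
\end{aligned}
$$
Summing over $t$ and including the penalty proves (5.2). $\square$

### 6.3. Proof of Lemma 5.3

Given $Y$, the $K-k_*$ variables $b_j$ are independent $N(0,1)$. The bound on their maximum follows from $\mathbb P(|Z|>t)\le e^{-t^2/2}$. By (A5), it implies that $S=\mathbf j_*\cup J$ eventually.

Choose $t$ with $\mathbb P(Z^2>t)=d/(K-k_*)$. Put $v'=v((K-k_*)/d)$ and $N_t=\#\{j:b_j^2>t\}$. Taking expectations in $\|b\|^2\le dt+\sum_j(b_j^2-t)_+$ gives $\mathbb E\|b\|^2\le dv'$. Conditionally on the set of exceedances, each exceedance has mean $v'$. Since $N_t$ has mean $d$ and variance at most $d$,
$$
\mathbb E\|b\|^2\ge v'\,\mathbb E\min(N_t,d)\ge v'(d-\sqrt d).
$$
The function $v(\rho)$ increases and $v(\rho)/\rho$ decreases, so $v'/v(K/k)\to1$. As $\|b\|$ is a 1-Lipschitz function of all the $b_j$, (G1) gives the formula for $\|b\|$.

For $\lambda=0$, the last assertion follows from the bound on the maximum. For $\lambda>0$, choose $t'$ with $\mathbb P(Z^2>t')=2d/(K-k_*)$. Then $t'\sim2\log K$. By the binomial Chernoff bound, at least $d$ of the $b_j^2$ exceed $t'$, except with probability $e^{-d/4}$. This is the matching lower bound. $\square$

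### 6.4. Proof of Lemma 5.4

Let $N=n-k_*$ and $e=Q_*f/\|Q_*f\|$. Choose an orthonormal basis of the range of $Q_*$, depending only on $Y$, whose first vector is $e$ and whose first $p$ vectors span $Q_*Y$. Collect these $p$ vectors in $U$. The traces in the lemma are unchanged if $Y$ is replaced by $\widetilde Y=Y(U'Y)^{-1}$. We have $Q_*\widetilde Y=U$, and $\|\widetilde Y\|=O(1)$ by Lemma 5.1.

In this basis, write
$$
Q_*X_J=\begin{pmatrix}D\\F\end{pmatrix},\qquad D=\begin{pmatrix}\beta'\\G\end{pmatrix},
$$
where $\beta\in\mathbb R^d$, $G$ is $(p-1)\times d$ and $F$ is $(N-p)\times d$. Every basis vector except $e$ is orthogonal to $f$. Hence $G$ and $F$ are independent standard normal matrices, independent of $\beta$. Also,
$$
\beta_j=\|Q_*f\|b_j+e'z_j,\qquad e'z_j\sim N(0,1-\|Q_*f\|^2).
$$
Lemma 5.3 and (G1) give, uniformly in $j\in J$,
$$
\beta_j^2=o(n),\qquad \beta_j^2/\sqrt n\to2\sigma_*^2\lambda,\qquad \liminf\|\beta\|^2/n\ge\alpha. \tag{6.1}
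$$
By the Woodbury identity,
$$
M:=(\widetilde Y'Q_S\widetilde Y)^{-1}=\{\mathbf I-D(D'D+F'F)^{-1}D'\}^{-1}=\mathbf I+D(F'F)^{-1}D'. \tag{6.2}
$$
Finally, $\Delta_I=\operatorname{tr}(MU'R_IU)$, where $R_I$ projects onto the span of $Q_*X_I$. Subscripts on $D$, $G$ and $F$ will select columns.

*Proof of (a).* We have $\Delta_{\{j\}}=D_j'MD_j/\|Q_*x_j\|^2$. Uniformly in $j$, $\|Q_*x_j\|^2/n\to1$, while $\|D_j\|^2/n$ and $\|G_j\|^2/n$ tend to $c$. By (6.2) and (G3),
$$
D_j'MD_j=\|D_j\|^2+\|D'D_j\|^2/\chi^2_{N-p-d+1}.
$$
Conditionally on $\beta$ and $G_j$,
$$
\|D'D_j\|^2=\|D_j\|^4+\|G_j\|^2\,\chi^2_{d-1}\!\left(\frac{\beta_j^2\sum_{l\ne j}\beta_l^2}{\|G_j\|^2}\right).
$$
By (G1) and (6.1), $n^{-2}\|D'D_j\|^2\to c^2+c\alpha+4\alpha\sigma_*^4\lambda^2$ uniformly. Thus
$$
\frac{D_j'MD_j}{n}\to c+\frac{c^2+c\alpha+4\alpha\sigma_*^4\lambda^2}{1-\alpha-c}=\Delta(\lambda).
$$

*Proof of (b).* By (a), only the upper bound is needed. Put $m=|I|$.

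There are $e^{o(n)}$ sets with $m\le n^{2/3}$. By (G2), $G_I'G_I+F_I'F_I\succeq(1-o(1))n\mathbf I$ simultaneously for all of them. Hence, for these sets,
$$
\Delta_I=\operatorname{tr}\{(D_I'D_I+F_I'F_I)^{-1}D_I'MD_I\}\le\frac{1+o(1)}n\sum_{j\in I}D_j'MD_j=m\{\Delta(\lambda)+o(1)\}.
$$

For $m>n^{2/3}$, let a superscript $0$ indicate that $\beta$ has been replaced by zero. By (6.1), (6.2) and (G2), $M$ and $M^0$ have norm $O(\sqrt n)$. They differ only in the first row and column, so $M-M^0$ has rank at most two. The ranges of $R_I$ and $R_I^0$ share a subspace of dimension $m-1$, so $R_I-R_I^0$ also has rank at most two. Consequently, uniformly in these $I$,
$$
|\Delta_I-\Delta_I^0|=O(\sqrt n)=o(m).
$$

In the remaining $N-1$ coordinates,
$$
\Delta_I^0=\operatorname{tr}[\{U_0'(\mathbf I-R_J^0)U_0\}^{-1}U_0'R_I^0U_0],
$$
where $U_0$ consists of the first $p-1$ coordinate vectors. This expression depends on $U_0$ only through its span, and the law of $(G',F')'$ is invariant under rotations. The joint law of all the $\Delta_I^0$ is therefore unchanged if $U_0$ is replaced by an independent standard normal matrix $E_0$.

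Make this replacement and put $W=E_0'(\mathbf I-R_J^0)E_0$. By (G2), $\|W^{-1}\|=O(1/n)$. Applying (G3) to each diagonal entry gives $\operatorname{tr}W^{-1}\to c/(1-\alpha-c)$. Given $G$, $F$ and $W$, the variable $\Delta_I^0$ is distributed as the squared Frobenius norm of $\Xi W^{-1/2}$, where $\Xi$ is an $m\times(p-1)$ standard normal matrix. By (G1),
$$
\mathbb P\Big\{(\Delta_I^0/m)^{1/2}>(\operatorname{tr}W^{-1})^{1/2}+\varepsilon\ \Big|\ G,F,W\Big\}\le2\exp\Big(-\frac{\varepsilon^2m}{2\|W^{-1}\|}\Big).
$$
There are at most $n^m$ subsets of $J$ of size $m$. A union bound yields
$$
\limsup\max_I\Delta_I^0/|I|\le\frac c{1-\alpha-c}\le\Delta(\lambda),
$$
which proves (b).

*Proof of (c).* Let $a_1,\dots,a_q$ be an orthonormal basis of the range of $Q_{\mathbf j}-Q_*$, and put $y_l=\widetilde Y'a_l$. By Lemma 5.1,
$$
\sum_l\|y_l\|^2\to\frac{\kappa_{\mathbf j}+qc}{1-c}. \tag{6.3}
$$
Let $\mathcal L\subset\mathbb R^p$ be spanned by the $y_l$ and the first coordinate vector $e_1$. It has bounded dimension and depends only on $Y$.

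Complete $e_1$ to an orthonormal basis of $\mathcal L$. The images of this basis under $D'$ are $\beta$ and independent standard normal vectors in $\mathbb R^d$. After normalization they are asymptotically orthogonal, so (6.1) gives $\|D'y\|^2\ge(\alpha-o(1))n\|y\|^2$ on $\mathcal L$. By (G3) and polarization,
$$
w'(F'F)^{-1}w=\frac{(1+o(1))\|w\|^2}{n(1-\alpha-c)}
$$
uniformly over $w\in D'\mathcal L$. Therefore (6.2) gives
$$
y'My\ge\left(\frac{1-c}{1-\alpha-c}-o(1)\right)\|y\|^2\qquad(y\in\mathcal L). \tag{6.4}
$$

Since $\max b_j^2=o(n)$, the vectors $x_j/\sqrt n$, $j\in J$, have norms $1+o(1)$ and pairwise inner products $o(1)$, and their projections onto the span of $X_*$ are $o(1)$. All these estimates are uniform. Hence, uniformly over $|I|\le m_0$,
$$
Q_{\mathbf j\cup I}-Q_{\mathbf j_*\cup I}=Q_{\mathbf j}-Q_*+o(1)
$$
in norm. The range of the left side thus has an orthonormal basis $a_l^I=a_l+o(1)$, and the trace in (c) equals $\sum_l\|M^{1/2}\widetilde Y'a_l^I\|^2$.

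Decompose $\widetilde Y'a_l^I$ into its projection onto $\mathcal L$, which is $y_l+o(1)$, and a remainder. The remainder is $o(1)$ and orthogonal to $e_1$. On $e_1^\perp$ the quadratic form $M$ does not involve $\beta$, and it is bounded by (G2). So the remainder changes $\|M^{1/2}\widetilde Y'a_l^I\|$ by $o(1)$. Now (6.3) and (6.4) prove (c). $\square$

### 6.5. Proof of Lemma 5.5

Multiply $X_J=fb'+(z_j)_{j\in J}$ on the right by an orthogonal matrix with first column $b/\|b\|$. This shows that the span of $X_J$ is generated by $\|b\|f+z$ and a subspace $\mathcal V$. Here $z$ is standard normal in $f^\perp$, and $\mathcal V$ is an independent, uniformly distributed subspace of $f^\perp$ of dimension $d-1$.

Let $\Pi$ project onto the orthogonal complement of $\mathcal V$ in $f^\perp$, and put $t=a'f$. Then
$$
\|Q_Ja\|^2=t^2+\|\Pi a\|^2-\frac{(t\|b\|+z'\Pi a)^2}{\|b\|^2+\|\Pi z\|^2}.
$$
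By rotational invariance and (G1),
$$
\|\Pi a\|^2=(1-\alpha)(1-t^2)+o(1),\qquad \|\Pi z\|^2/n\to1-\alpha,\qquad z'\Pi a=o(\sqrt n).
$$
Lemma 5.3 gives $\|b\|^2/n\to\alpha+\nu$. Hence
$$
\|Q_Ja\|^2=(1-\alpha)(1-t^2)+\frac{(1-\alpha)t^2}{1+\nu}+o(1),
$$
as claimed. $\square$

## 7. Conclusion and discussion

Retaining the true model is not enough for a screening step to preserve the high-dimensional consistency theory. The AIC of a submodel does not involve the screened full model, and it tolerates exponentially many candidates under any screening rule. Both $C_p$ and the KOO methods use the screened model as their reference. Marginal screening makes the former overfit and can make the latter underfit. The KOO loss is governed by $\nu$, which vanishes when $k\log(eK/k)=o(n)$.

The true model has fixed size throughout, and we have not treated equality in the threshold conditions. Theorems 3.5 and 3.6 concern independent normal spurious predictors and screening on one linear summary of the responses. Nonlinear rules, such as distance correlation screening, are covered only by the results on the AIC. Finally, Theorem 3.6 concerns fixed $\vartheta>0$. Thresholds that approach the null limit, such as the bootstrap threshold of Bai et al. (2023), require a second-order analysis when $\kappa_i(\nu)=0$.
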